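\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\glip}{g-lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\mean}{\bar{\bm{\xi}}^\nu}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lipschitzian SLLNs for Optimal Value Functions}
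\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when strong laws of large numbers in the Lipschitz pseudometric survive minimization over some of the variables. For convex costs, possibly composed with nonsmooth definable mappings, they do if each cost is a Lipschitz-norm limit of piecewise affine functions on bounded sets. Every other convex function makes the law fail when combined with a scalar least-squares term. We characterize these limits by an inequality for gradients along lines. Applications include uniform Hausdorff convergence of shadow prices in stochastic linear programs and of subdifferentials of multistage cost-to-go functions and superquantiles, with no assumption of nondegeneracy or of a continuous distribution.
\end{abstract}

\section{Introduction}

Many objectives in stochastic optimization are optimal values of expectations. Superquantiles have this form, as do the perturbation functions whose subgradients are shadow prices. Multistage programs alternate expectation and minimization repeatedly. We ask when sampling preserves the subdifferentials of such functions.

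Let $\bxi,\bxi^1,\bxi^2,\ldots$ be iid random variables, defined on a complete probability space $(\Omega,\mathcal F,\PP)$, with values in $(\Xi,\mathcal A)$ and law $P$. Given a mapping $f:\Xi\times\R^d\to\R^m$, a cost $g:\Xi\times\R^m\times\R^k\to\R$, and a polytope $Y\subset\R^k$, consider
\begin{align}
V(x)&=\min\nolimits_{t\in Y}\Ex\big[g(\bxi,f(\bxi,x),t)\big],\label{eq:pop}\\
V^\nu(x)&=\min\nolimits_{t\in Y}\tfrac1\nu\textstyle\sum_{i=1}^\nu g(\bxi^i,f(\bxi^i,x),t).\label{eq:saa}
\end{align}
We call $V$ the \emph{population} value function and $V^\nu$ its \emph{sample-average approximation} (SAA).

Tian and Royset \cite{TR26} proved that sample averages of definable Lipschitz functions converge to their expectation in the Lipschitz pseudometric
\[
d_X(h,h')=\max\{|h(0)-h'(0)|,\ \glip_X(h-h')\},
\]
where $\glip_X$ is the smallest Lipschitz constant on $X$. This \emph{Lipschitzian strong law of large numbers} (SLLN) gives uniform convergence of limiting and Clarke subdifferentials in the Hausdorff distance. They also showed that convergence in $d_X$ passes through linear combinations, Lipschitz changes of variables, and smooth outer compositions \cite[Proposition~5.6]{TR26}. Minimization is not on this list, although it always preserves uniform convergence of function values. Our question is whether
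\begin{equation}\label{eq:law}
d_X(V^\nu,V)\to0,\qquad \PP\text{-a.s.}
\end{equation}

Two examples show that definability does not settle the matter. Let $\bxi$ be uniform on $[-1,1]$, with sample mean $\mean$, and let $X=Y=[-1,1]$. The integrand $(x+\xi)t$ gives $V(x)=-|x|$ and $V^\nu(x)=-|x+\mean|$. Sampling moves the kink, and $d_X(V^\nu,V)=2$. This suggests assuming that $g(\xi,\cdot,\cdot)$ is jointly convex. Consider then the convex semialgebraic problem
\begin{equation}\label{eq:parabola}
V(x)=\min\nolimits_{|t|\le1}\Ex\big[\max\{x+t^2,0\}+\tfrac12(t-\bxi)^2\big]=\max\{x,0\}+\tfrac16 .
\end{equation}
At $x=0$ the SAA minimizer is $\mean/3\neq0$. Hence, almost surely, $\partial V^\nu(0)=\{1\}$ for every $\nu$, whereas $\partial V(0)=[0,1]$. As we will see, the failure disappears when $t^2$ is replaced by any piecewise affine convex function of $t$. It is caused by the curvature of the set on which the cost has a kink.

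Call a convex function \emph{nearly polyhedral} if, on every bounded set, it is a limit of piecewise affine functions in the Lipschitz pseudometric. We show that this is exactly the class of convex costs for which minimization is harmless.
\begin{enumerate}[label=(\roman*)]
\item If almost every slice of $g$ is nearly polyhedral and almost every slice of $f$ is definable, then \eqref{eq:law} holds on bounded sets under Lipschitz and integrability conditions (Theorem~\ref{thm:slln}). The slices of $f$ may be nonsmooth and subdifferentially irregular, and those of $g$ need not be definable.
\item If a convex function $h$ is not nearly polyhedral, then \eqref{eq:law} fails for a problem with scalar $t$ whose cost is $h$ plus a least-squares term (Theorem~\ref{thm:nec}).
\item A convex function is nearly polyhedral if and only if, along lines of any fixed direction, its gradient cannot change appreciably unless the component in that direction changes too (Theorem~\ref{thm:equiv}).
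\end{enumerate}
Statement (iii) is the link between (i) and (ii). Statement (i) does not follow by approximation from the polyhedral case, because the stability constants of polyhedral problems deteriorate as the approximation improves.

The class contains all polyhedral, all differentiable, and all univariate convex functions, as well as the Euclidean norm. It excludes the distance to a disk and the largest eigenvalue of a $3\times3$ symmetric matrix. It is closed under expectation and under minimization over polytopes, which lets us carry the Lipschitzian SLLN through every stage of a multistage program. For a fixed polyhedral cost we also obtain the rate $O_\PP(\nu^{-1/2})$.

Section~\ref{sec:prel} collects the results that we use from the literature. Section~\ref{sec:main} states the structural conditions and proves the laws. Section~\ref{sec:class} develops the calculus of nearly polyhedral functions and proves (iii). Section~\ref{sec:appl} contains applications and a comparison with earlier work, and Section~\ref{sec:concl} concludes.

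\paragraph{Notation.}
Random variables are in boldface. We write $\|\cdot\|$ for the Euclidean norm, $\ball$ for its closed unit ball, $\con$ and $\cl$ for convex hull and closure, and $d_H$ for the Hausdorff distance. The limiting and Clarke subdifferentials are $\partial$ and $\overline\partial$. For an integrand $\varphi$, let $E\varphi=\Ex[\varphi(\bxi,\cdot)]$ and $E^\nu\varphi=\frac1\nu\sum_{i=1}^\nu\varphi(\bxi^i,\cdot)$. Whenever $d_X$ appears, $0\in X$. Polytopes are nonempty, compact, and convex. If $h$ is differentiable at $w$ and $w'$, then $\Delta h(w,w')=\nabla h(w')-\nabla h(w)$.

\section{Preliminaries}\label{sec:prel}

\subsection{The Lipschitzian SLLN for expectations}

Model theory enters only through the next theorem and the fact that definable mappings include the semialgebraic ones and are closed under composition; see \cite[Section~2.3]{TR26}. All o-minimal structures here expand the real field. The real field and the real exponential field are examples with a countable language.

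\begin{theorem}[{\cite[Corollaries~4.7 and~4.14]{TR26}}]\label{thm:TR}
Let $\varphi:\Xi\times\R^n\to\R$ be measurable in $\xi$, and let $\varphi(\xi,\cdot)$ be $L(\xi)$-Lipschitz on $X\subset\R^n$ for $P$-a.e.~$\xi$. Suppose that $\varphi(\cdot,0)$ and $L$ are integrable.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If almost every slice $\varphi(\xi,\cdot)$ is definable in one countable-language o-minimal structure, then $d_X(E^\nu\varphi,E\varphi)\to0$, $\PP$-a.s.
\item If $\Xi$ lies in a Euclidean space, $\varphi$ is jointly definable in an o-minimal structure, and $\varphi(\cdot,0)$ and $L$ are square integrable, then $d_X(E^\nu\varphi,E\varphi)=O_\PP(\nu^{-1/2})$.
\end{enumerate}
\end{theorem}

For Lipschitz functions $h,h'$ on an open set $X$, \cite[Proposition~5.2]{TR26} gives
\begin{equation}\label{eq:subd}
\sup_{x\in X}d_H\big(\overline\partial h(x),\overline\partial h'(x)\big)\le\sup_{x\in X}d_H\big(\partial h(x),\partial h'(x)\big)\le\glip_X(h-h'),
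\end{equation}
with equalities when $h$, $h'$, and $X$ are convex.

\subsection{Convex and piecewise affine functions}

We use four standard properties of a convex function $h:\R^n\to\R$.
\begin{enumerate}[label=(C\arabic*)]
\item The gradient exists almost everywhere and is continuous relative to the set where it exists \cite[Theorem~25.5]{Roc}.
\item If convex functions $h_j$ converge pointwise to $h$, $u_j\in\partial h_j(w)$, and $h$ is differentiable at $w$, then $u_j\to\nabla h(w)$ \cite[Theorem~24.5]{Roc}.
\item If $h\le\psi$, $h(w)=\psi(w)$, and $\psi$ is differentiable at $w$, then so is $h$, and $\nabla h(w)=\nabla\psi(w)$.
\item If $u\in\partial h(w)$, $u'\in\partial h(w')$, and $\ip{u-u'}{w-w'}=0$, then $u'\in\partial h(w)$ and $u\in\partial h(w')$. This is paramonotonicity \cite{Ius}; both subgradient inequalities between $w$ and $w'$ must be equalities.
\end{enumerate}
The \emph{mollification} $h_\kappa$ is the convolution of $h$ with a smooth probability density supported in $\kappa\ball$.

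A function is \emph{piecewise affine} if it is continuous and affine on each of finitely many polyhedra covering $\R^n$. A convex piecewise affine function is \emph{polyhedral}. Piecewise affine functions are closed under linear combinations, finite maxima, affine substitutions, and minimization of some variables over a polytope. Each is a finite maximum of finite minima of affine functions \cite{Ovc}.

\section{SLLNs for Value Functions}\label{sec:main}

The following conditions make \eqref{eq:pop} and \eqref{eq:saa} well defined and Lipschitz on $X$.

\begin{assumption}[blanket]\label{as:blanket}
The set $X\subset\R^d$ is bounded, $Y\subset\R^k$ is a polytope, and both contain the origin. The mappings $f$ and $g$ are measurable in $\xi$. There are a countable-language o-minimal structure $\mathcal M$ and measurable $L,K:\Xi\to[0,\infty)$ with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
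\item For $P$-a.e.~$\xi$, the mapping $f(\xi,\cdot)$ is definable in $\mathcal M$ and $L(\xi)$-Lipschitz on $X$.
\item For $P$-a.e.~$\xi$, the function $g(\xi,\cdot,\cdot)$ is convex, and $K(\xi)$-Lipschitz on $\con f(\xi,X)\times(Y+\ball)$.
\item $\Ex[|g(\bxi,f(\bxi,0),0)|]<\infty$ and $\Ex[K(1+L)]<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}[convex integrands]\label{rem:convex}
Let $f(\xi,x)=x$. If $g$ has convex slices and $g(\cdot,x,t)$ is integrable for every $(x,t)$, then Assumption~\ref{as:blanket} holds for all such $X$ and $Y$. Indeed, the Lipschitz constant of a convex function on a cube is at most a fixed multiple of its largest absolute value at the center and vertices of a larger concentric cube.
\end{remark}

\subsection{Two structural conditions}

By \eqref{eq:parabola}, Assumption~\ref{as:blanket} does not imply \eqref{eq:law}. Our first additional condition concerns approximation.

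\begin{definition}[near polyhedrality]
A convex function $h:\R^n\to\R$ is \emph{nearly polyhedral} if, for every bounded $B\subset\R^n$ and $\eps>0$, there is a piecewise affine function $p$ with $\glip_B(h-p)\le\eps$.
\end{definition}

The function $p$ need not be convex. Nonnegative linear combinations and affine substitutions clearly preserve the property. Interpolation shows that $s\mapsto s^2$ has it, and hence so does every convex quadratic function. The second condition concerns gradients.

\begin{definition}[flatness]
A convex function $h:\R^n\to\R$ is \emph{flat} if, for every $\theta\in\R^n$, bounded $B\subset\R^n$, and $\eps>0$, there is $C<\infty$ such that
\begin{equation}\label{eq:flat}
\|\Delta h(w,w+r\theta)\|\le\eps+C\ip{\Delta h(w,w+r\theta)}{\theta}
\end{equation}
whenever $r\ge0$ and $w,w+r\theta\in B$ are points of differentiability.
\end{definition}

The left-hand side of \eqref{eq:flat} is bounded and the inner product is nonnegative. Thus $h$ is flat if and only if, for every $\theta$ and all bounded sequences of points of differentiability $w_j$ and $w_j'=w_j+r_j\theta$ with $r_j\ge0$,
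\begin{equation}\label{eq:flatseq}
\ip{\Delta h(w_j,w_j')}{\theta}\to0\quad\Longrightarrow\quad\Delta h(w_j,w_j')\to0 .
\end{equation}
The name refers to the kinks of $h$. Lines of a fixed direction can cross a curved kink at arbitrarily small angles, and this violates \eqref{eq:flatseq}.

\begin{theorem}[equivalence]\label{thm:equiv}
A convex function $h:\R^n\to\R$ is nearly polyhedral if and only if it is flat.
\end{theorem}

The proof is in Section~\ref{sec:prf-equiv}. From the present section it uses only the following lemma.

\begin{lemma}[averaging and substitution]\label{lem:subst}
Let the convex function $h$ satisfy \eqref{eq:flat} with data $(\theta,B,\eps,C)$, where $B$ is open.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The function $h_\kappa$ satisfies \eqref{eq:flat} whenever the balls of radius $\kappa$ about $w$ and $w+r\theta$ lie in $B$.
\item If $A$ is an affine mapping with linear part $A_0$ and $A_0\theta'=\theta$, then $h\circ A$ satisfies \eqref{eq:flat} with data $(\theta',A^{-1}(B),\|A_0\|\eps,\|A_0\|C)$. In particular, affine substitutions preserve flatness.
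\end{enumerate}
\end{lemma}
\begin{proof}
For (a), average \eqref{eq:flat} over common translations of the two points. For (b), part (a) and the chain rule give the inequality for $h_\kappa\circ A$ at any fixed admissible pair once $\kappa$ is small. Let $\kappa\downarrow0$ and use (C2).
\end{proof}

\subsection{Main results}

\begin{theorem}[Lipschitzian SLLN for value functions]\label{thm:slln}
Suppose that Assumption~\ref{as:blanket} holds and that $g(\xi,\cdot,\cdot)$ is nearly polyhedral for $P$-a.e.~$\xi$. Then
\[
\lim_{\nu\to\infty}d_X(V^\nu,V)=0,\qquad\PP\text{-a.s.}
\]
\end{theorem}

The minimizers in \eqref{eq:pop} need not be unique or vary continuously with $x$, and $V$ may be nonconvex. The next result shows that no further convex function can be admitted as a term of the cost.

\begin{theorem}[necessity]\label{thm:nec}
Let $h:\R^n\to\R$ be convex and let $\bxi$ be uniform on $[-1,1]$. For $\theta\in\R^n$ and $x=(z,a,s)\in\R^n\times\R\times\R$, let
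\[
V_\theta(x)=\min\nolimits_{|t|\le1}\Ex\big[h(z+t\theta)+\tfrac12(t-a-s\bxi)^2\big],
\]
and let $V_\theta^\nu$ be its SAA. Then $d_X(V_\theta^\nu,V_\theta)\to0$, $\PP$-a.s., for every $\theta$ and every bounded $X$ if and only if $h$ is nearly polyhedral. If it is not, there are $\theta$, a bounded open convex $X$, and $\eta>0$ such that, $\PP$-a.s.,
\[
\sup\nolimits_{x\in X}d_H\big(\partial V_\theta^\nu(x),\partial V_\theta(x)\big)\ge\eta\qquad\text{for every }\nu .
\]
\end{theorem}

Here the random part of the integrand is a polynomial, so the objectives themselves converge in the Lipschitz pseudometric. The failure is due to minimization alone.

The proof of Theorem~\ref{thm:slln} also yields a deterministic rule, which adds minimization to \cite[Proposition~5.6]{TR26}. The perturbation in it need not be convex.

\begin{theorem}[permanence under minimization]\label{thm:perm}
Let $\varphi:\R^d\times\R^k\to\R$ be nearly polyhedral, let $X$ be bounded and convex, and let $Y$ be a polytope. For every $\eps>0$ there is $\delta>0$ such that, for every $\delta$-Lipschitz $e:X\times Y\to\R$,
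\[
\glip_X\big(\min\nolimits_{t\in Y}(\varphi+e)(\cdot,t)-\min\nolimits_{t\in Y}\varphi(\cdot,t)\big)\le\eps .
\]
\end{theorem}

For a fixed polyhedral cost, minimization preserves the rate in Theorem~\ref{thm:TR}(b).

\begin{theorem}[rate of convergence]\label{thm:rate}
Suppose that Assumption~\ref{as:blanket} holds, $g$ is polyhedral and does not depend on $\xi$, and $f$ is jointly definable in an o-minimal structure. If $L$ is bounded and $\Ex[\|f(\bxi,0)\|^2]<\infty$, then $d_X(V^\nu,V)=O_\PP(\nu^{-1/2})$.
\end{theorem}

In contrast with expectations, joint definability by itself guarantees no fixed exponent.

\begin{proposition}[slow convergence]\label{prop:slow}
Let $\bxi$ be uniform on $[-1,1]$ and let $\alpha\in(0,1)$ be rational. There are jointly semialgebraic $f$ and $g$ satisfying the hypotheses of Theorem~\ref{thm:slln}, with $K$ and $L$ constant, for which $d_X(V^\nu,V)\ge(|\mean|/5)^{2\alpha}$. This lower bound is of order $\nu^{-\alpha}$ in probability.
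\end{proposition}

The idea behind Theorem~\ref{thm:slln} is as follows. To compare the values at $x$ and $y$, we join $f(\xi,y)$ to $f(\xi,x)$ by a segment with parameter $\sigma$. This produces a convex function of $(\sigma,t)$, to which the SAA is close in the Lipschitz pseudometric. After smoothing, its $t$-gradient vanishes at a population minimizer and nearly vanishes at an SAA minimizer. These two points may be far apart, but flatness forces the $\sigma$-derivatives at them to be close. Those derivatives determine the slopes of the two value functions. Flatness is not uniform in the direction $\theta$, so this step requires an induction on dimension.

\subsection{Proofs}

After setting $f$ and $g$ to zero on a null set, we may assume that the hypotheses hold for all $\xi$. For $x,y\in\R^d$, let $D(\xi,x,y)=(f(\xi,x)-f(\xi,y))/\|x-y\|$ if $x\ne y$, and $D(\xi,x,x)=0$. Define
\begin{gather*}
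Z(\xi,x,y,\sigma,t)=\big(f(\xi,y)+\sigma D(\xi,x,y),\,t\big),\qquad \Psi(\xi,\cdot)=g(\xi,Z(\xi,\cdot)),\\
\widehat X=\{(x,y,\sigma,t)\mid x,y\in X,\ 0\le\sigma\le\|x-y\|,\ t\in Y\}.
\end{gather*}
Then $Z(\xi,\widehat X)\subset\con f(\xi,X)\times Y$. The minimum of $E\Psi(x,y,\sigma,\cdot)$ over $Y$ equals $V(y)$ at $\sigma=0$ and $V(x)$ at $\sigma=\|x-y\|$. The same holds for $E^\nu\Psi$ and $V^\nu$.

\subsubsection{Proofs of Theorems~\ref{thm:slln} and~\ref{thm:perm}}

\begin{lemma}[law before minimization]\label{lem:inner}
Under the hypotheses of Theorem~\ref{thm:slln}, $d_{\widehat X}(E^\nu\Psi,E\Psi)\to0$, $\PP$-a.s.
\end{lemma}
\begin{proof}
Fix $\xi$ and two points of $\widehat X$, marking the quantities belonging to the second by primes. With $\ell=\|x-y\|$ and $L=L(\xi)$,
\[
\sigma\|D-D'\|\le\ell\|D-D'\|\le\|\ell D-\ell'D'\|+|\ell-\ell'|\,\|D'\|\le2L(\|x-x'\|+\|y-y'\|).
\]
The first components of $Z$ and $Z'$ thus differ by at most $L(2\|x-x'\|+3\|y-y'\|+|\sigma-\sigma'|)$. Hence $Z(\xi,\cdot)$ is $4(1+L(\xi))$-Lipschitz on $\widehat X$.

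Let $B(\xi)$ be the open ball about the origin with radius $1+\|f(\xi,0)\|+L(\xi)\sup_{X}\|x\|+\sup_Y\|t\|$. It contains $Z(\xi,\widehat X)$. Through their max--min representations, piecewise affine functions $p_a$ are parametrized by points $a$ of a countable disjoint union of Euclidean spaces, with $p_a(w)$ continuous in $a$. For $\eps>0$, the set
\[
\big\{(\xi,a)\bigm|\glip_{B(\xi)}(g(\xi,\cdot)-p_a)\le\eps/(1+L(\xi))\big\}
\]
is product measurable, because the modulus can be computed on rational points. Each of its $\xi$-sections is nonempty. Aumann's selection theorem \cite[Chapter~18]{AB} gives a measurable $a(\cdot)$ with $(\xi,a(\xi))$ in this set for $P$-a.e.~$\xi$.

Let $\Psi_\eps(\xi,\cdot)=p_{a(\xi)}(Z(\xi,\cdot))+c(\xi)$, where $c(\xi)$ is chosen so that $\Psi_\eps(\xi,0)=\Psi(\xi,0)$. Then $d_{\widehat X}(\Psi_\eps(\xi,\cdot),\Psi(\xi,\cdot))\le4\eps$ for $P$-a.e.~$\xi$. The slices of $\Psi_\eps$ are definable in $\mathcal M$ and have the integrable Lipschitz constant $4K(1+L)+4\eps$ on $\widehat X$. Theorem~\ref{thm:TR}(a) applies to $\Psi_\eps$, and so $\limsup_\nu d_{\widehat X}(E^\nu\Psi,E\Psi)\le8\eps$, $\PP$-a.s. Let $\eps\downarrow0$ along a sequence.
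\end{proof}

\begin{lemma}[stability]\label{lem:stab}
Under the hypotheses of Theorem~\ref{thm:slln}, for every $\eps>0$ there is $\delta>0$ with the following property. If $x,y\in X$, $\ell=\|x-y\|>0$, $\Phi=E\Psi(x,y,\cdot,\cdot)$, and $e$ is $\delta$-Lipschitz on $[0,\ell]\times Y$, then
\[
\sigma\mapsto\min\nolimits_{t\in Y}(\Phi+e)(\sigma,t)-\min\nolimits_{t\in Y}\Phi(\sigma,t)
\]
is $\eps$-Lipschitz on $[0,\ell]$.
\end{lemma}
\begin{proof}
Let $\Lambda=\Ex[K(1+L)]$. Each $\Phi$ is convex and $\Lambda$-Lipschitz on $[0,\ell]\times(Y+\ball)$. Introduce the polyhedral penalty $\Pi(t)=(\Lambda+2)\min_{t'\in Y}\|t-t'\|_1$. Let $\mathcal G$ consist of all mollifications $(\Phi+\Pi)_\kappa$, with $x\ne y$ in $X$ and $0<\kappa<\min\{1/4,\ell/2\}$, each considered on the domain
\[
(\kappa,\ell-\kappa)\times\{t\mid\dist(t,Y)<3/4\}.
\]
The members of $\mathcal G$ are smooth and convex, and their gradients have a common bound. In Steps 1 and 2, $F_j\in\mathcal G$ and $w_j,w_j'$ belong to the domain of $F_j$.

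\smallskip\noindent\emph{Step 1: One direction.} We claim that if $\theta\in\{0\}\times\R^k$, $w_j'=w_j+r_j\theta$ with $r_j\ge0$, and $\ip{\Delta F_j(w_j,w_j')}{\theta}\to0$, then $\Delta F_j(w_j,w_j')\to0$.

By Fubini's theorem, $\Delta F_j(w_j,w_j')=\Ex[\Delta_j(\bxi)]$, where $\Delta_j(\xi)$ is the corresponding gradient increment of the mollification of $\Psi(\xi,x_j,y_j,\cdot,\cdot)+\Pi$. These increments have a common integrable bound. For fixed $\xi$, the function $g(\xi,\cdot,\cdot)+\Pi$ is flat by Theorem~\ref{thm:equiv}. The mappings $Z(\xi,x_j,y_j,\cdot,\cdot)$ are affine, and their linear parts have norm at most $1+L(\xi)$ and send $\theta$ to a vector independent of $j$. They map the sets $[0,\ell_j]\times(Y+\ball)$ into one bounded set. Lemma~\ref{lem:subst}(b) and then (a) give, for every $\gamma>0$, a constant $C(\xi,\gamma)$ such that
\[
\|\Delta_j(\xi)\|\le\gamma+C(\xi,\gamma)\ip{\Delta_j(\xi)}{\theta}\qquad\text{for all }j .
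\]
The random variables $\ip{\Delta_j(\bxi)}{\theta}$ are nonnegative and their means tend to zero. Every subsequence therefore has a further subsequence along which they tend to zero almost surely, and then so does $\Delta_j(\bxi)$. Dominated convergence proves the claim.

\smallskip\noindent\emph{Step 2: A subspace of directions.} Let $S$ be a subspace of $\{0\}\times\R^k$, with orthogonal projection $\pi_S$. Suppose that $w_j'-w_j\in S$ and that the $t$-components of all $w_j,w_j'$ lie in $Y+s\ball$ for some $s<3/4$. We claim that
\[
\pi_S\Delta F_j(w_j,w_j')\to0\quad\Longrightarrow\quad\Delta F_j(w_j,w_j')\to0 .
\]
We use induction on $\dim S$, the case $S=\{0\}$ being trivial. It suffices to obtain the conclusion along a subsequence of any given subsequence. We may thus assume that $w_j'\ne w_j$ and that $(w_j'-w_j)/\|w_j'-w_j\|\to\theta\in S$. Write
\[
w_j'-w_j=r_j\theta+v_j,\qquad v_j\in S'=S\cap\theta^\perp .
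\]
Then $r_j>0$ eventually and $v_j/r_j\to0$. Since $r_j$ is bounded, $v_j\to0$. Put
\[
m_j=w_j+\tfrac12r_j\theta,\qquad m_j'=w_j'-\tfrac12r_j\theta=m_j+v_j .
\]
Both points are within $\|v_j\|$ of $(w_j+w_j')/2$, so their $t$-components eventually lie in $Y+s'\ball$ for a fixed $s'\in(s,3/4)$.

Monotonicity of the gradient gives $\ip{\Delta F_j(m_j,w_j')}{\theta+2v_j/r_j}\ge0$. As the gradients are bounded,
\[
0\le\ip{\Delta F_j(w_j,m_j)}{\theta}\le\ip{\Delta F_j(w_j,w_j')}{\theta}+o(1)=o(1).
\]
Step 1 yields $\Delta F_j(w_j,m_j)\to0$. In the same way, monotonicity between $w_j$ and $m_j'$ yields $\Delta F_j(m_j',w_j')\to0$. Consequently $\pi_{S'}\Delta F_j(m_j,m_j')\to0$. Since $m_j'-m_j\in S'$, the induction hypothesis gives $\Delta F_j(m_j,m_j')\to0$. Adding the three increments proves the claim.

Let $Y'=Y+\frac12\ball$. The case $S=\{0\}\times\R^k$ shows that there is a positive $\delta\le\min\{1,\eps/2\}$ such that, for all $F\in\mathcal G$, all admissible $\sigma$, and all $t,t'\in Y'$,
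\begin{equation}\label{eq:key}
\|\nabla_tF(\sigma,t')-\nabla_tF(\sigma,t)\|\le\delta\quad\Longrightarrow\quad|\nabla_\sigma F(\sigma,t')-\nabla_\sigma F(\sigma,t)|\le\eps/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: The value functions.} Extend $e$ to a $\delta$-Lipschitz function on $\R^{1+k}$. Let $H$ be either $\Phi+\Pi$ or $\Phi+\Pi+e$. By the choice of $\Pi$,
\[
H(\sigma,t)\ge\min\nolimits_{t'\in Y}H(\sigma,t')+\dist(t,Y),\qquad t\in Y+\ball .
\]
Thus the minima of $H(\sigma,\cdot)$ over $Y$ and $Y'$ agree, and for small $\kappa$ every minimizer of $H_\kappa(\sigma,\cdot)$ over $Y'$ is an interior point of $Y'$.

Fix such a $\kappa$ and let $F=(\Phi+\Pi)_\kappa$. The functions $v(\sigma)=\min_{Y'}F(\sigma,\cdot)$ and $\tilde v(\sigma)=\min_{Y'}(F+e_\kappa)(\sigma,\cdot)$ are Lipschitz on $(\kappa,\ell-\kappa)$. Let both be differentiable at $\sigma$, and let $t$ and $t'$ be the respective minimizers. The functions $F(\cdot,t)-v$ and $(F+e_\kappa)(\cdot,t')-\tilde v$ are minimized at $\sigma$, so
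\[
v'(\sigma)=\nabla_\sigma F(\sigma,t),\qquad \tilde v'(\sigma)=\nabla_\sigma F(\sigma,t')+\nabla_\sigma e_\kappa(\sigma,t').
\]
Moreover, $\nabla_tF(\sigma,t)=0$ and $\|\nabla_tF(\sigma,t')\|=\|\nabla_te_\kappa(\sigma,t')\|\le\delta$. By \eqref{eq:key}, $|\tilde v'(\sigma)-v'(\sigma)|\le\eps/2+\delta\le\eps$. Hence $\tilde v-v$ is $\eps$-Lipschitz. Letting $\kappa\downarrow0$ gives the assertion on $(0,\ell)$, and continuity gives it at the endpoints.
\end{proof}

To prove Theorem~\ref{thm:slln}, work on the event of Lemma~\ref{lem:inner}. Given $\eps$, take $\delta$ from Lemma~\ref{lem:stab}. For large $\nu$, all the functions $e=(E^\nu\Psi-E\Psi)(x,y,\cdot,\cdot)$ with $x,y\in X$ are $\delta$-Lipschitz on $[0,\|x-y\|]\times Y$. Comparing the endpoints in Lemma~\ref{lem:stab} gives
\[
|(V^\nu-V)(x)-(V^\nu-V)(y)|\le\eps\|x-y\| .
\]
In addition,
\begin{equation}\label{eq:zero}
|V^\nu(0)-V(0)|\le\big(1+\max\nolimits_{t\in Y}\|t\|\big)\,d_{\widehat X}(E^\nu\Psi,E\Psi).
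\end{equation}
Therefore $d_X(V^\nu,V)\to0$.

For Theorem~\ref{thm:perm}, translate $X$ and $Y$ so that they contain the origin. Apply Lemma~\ref{lem:stab} with $\Xi$ a single point, $f(x)=x$, and $g=\varphi$, restricting $e$ to $[y,x]\times Y$ for each segment $[y,x]\subset X$. \qed

\subsubsection{Proof of Theorem~\ref{thm:nec}}

If $h$ is nearly polyhedral, apply Theorem~\ref{thm:slln} with $f(\xi,x)=(z,a+s\xi)$ and $g(z,\beta,t)=h(z+t\theta)+\frac12(t-\beta)^2$.

Suppose that $h$ is not nearly polyhedral. Then neither is $h+\frac12\|\cdot\|^2$, since piecewise affine approximations of the quadratic term could be subtracted. By Theorem~\ref{thm:equiv}, this sum violates \eqref{eq:flatseq}. Hence there are a unit vector $\theta$ and bounded sequences $w_j$ and $w_j'=w_j+r_j\theta$ such that $\ip{\Delta h(w_j,w_j')}{\theta}+r_j\to0$, while $\Delta h(w_j,w_j')+r_j\theta$ stays away from zero. Both terms of the first sum are nonnegative, so both tend to zero. After passing to a subsequence, we have $r_j\le1$, $\|\Delta h(w_j,w_j')\|\ge2\eta$ for some $\eta>0$, and the numbers
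\[
\beta_j=\ip{\nabla h(w_j)}{\theta},\qquad\beta_j'=\ip{\nabla h(w_j')}{\theta}+r_j
\]
converge to a common limit $b$.

Consider the convex functions $\phi_\beta(z)=\min_{|t|\le1}\{h(z+t\theta)+\frac12(t-\beta)^2\}$. At $z=w_j$, the point $t=0$ is optimal for $\beta=\beta_j$, and $t=r_j$ is optimal for $\beta=\beta_j'$. By (C3),
\[
\nabla\phi_{\beta_j}(w_j)=\nabla h(w_j),\qquad\nabla\phi_{\beta_j'}(w_j)=\nabla h(w_j').
\]
Let $B$ be an open ball containing $0$ and all $w_j$. Then $\glip_B(\phi_{\beta_j'}-\phi_{\beta_j})\ge2\eta$. By the triangle inequality, every neighborhood of $b$ contains a point $\beta$ with $\glip_B(\phi_\beta-\phi_b)\ge\eta$.

Take $X=B\times(-|b|-1,|b|+1)\times(-1,1)$. Up to a term independent of $z$,
\[
(V_\theta^\nu-V_\theta)(z,b,s)=\phi_{b+s\mean}(z)-\phi_b(z).
\]
Almost surely $\mean\ne0$ for every $\nu$, and then $b+s\mean$ covers a neighborhood of $b$ as $s$ ranges over $(-1,1)$. Thus $\glip_X(V_\theta^\nu-V_\theta)\ge\eta$. Both value functions are convex, so the equality case of \eqref{eq:subd} completes the proof. \qed

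\subsubsection{Proof of Theorem~\ref{thm:rate}}

The function $\Psi$ is now jointly definable and its slices have a common Lipschitz constant on $\widehat X$. Theorem~\ref{thm:TR}(b) gives $\bm\delta^\nu=d_{\widehat X}(E^\nu\Psi,E\Psi)=O_\PP(\nu^{-1/2})$. It remains to find a linear version of \eqref{eq:key}.

Let $h=g+\Pi$, and let $a_1,\ldots,a_N$ be unit normals of the hyperplanes separating its affine pieces. The distributional Hessian of $h$ has the form $\sum_i\mu_ia_ia_i^\top$ with nonnegative measures $\mu_i$. Hence, for nonzero $\tau\in\{0\}\times\R^k$,
\[
\Delta h_\kappa(w,w+\tau)=\textstyle\sum_ic_i\ip{a_i}{\tau}a_i\qquad\text{for some }c_i\ge0 .
\]
The signs of the numbers $\ip{a_i}{\tau}$, zero included, form one of finitely many patterns. For each pattern fix a unit vector $\hat\tau\in\{0\}\times\R^k$ that realizes it. Choose $C_0$ so that $C_0|\ip{a_i}{\hat\tau}|\ge1$ whenever $\ip{a_i}{\hat\tau}\ne0$. With $\hat\tau$ the representative of the pattern of $\tau$,
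\[
\|\Delta h_\kappa(w,w+\tau)\|\le\textstyle\sum_ic_i|\ip{a_i}{\tau}|\le C_0\ip{\Delta h_\kappa(w,w+\tau)}{\hat\tau}.
\]
The vector $\hat\tau$ does not depend on $w$ or $\kappa$. As in Lemma~\ref{lem:subst}, the inequality passes to $\Psi(\xi,x,y,\cdot,\cdot)+\Pi$ and its mollifications, with constant $C=C_0(1+\sup L)$. Taking expectations gives, for every $F\in\mathcal G$,
\[
|\nabla_\sigma F(\sigma,t')-\nabla_\sigma F(\sigma,t)|\le C\|\nabla_tF(\sigma,t')-\nabla_tF(\sigma,t)\| .
\]
Using this in Step 3 of Lemma~\ref{lem:stab} yields $\glip_X(V^\nu-V)\le(C+1)\bm\delta^\nu$ whenever $\bm\delta^\nu\le1$. Together with \eqref{eq:zero}, this proves the theorem. \qed

\subsubsection{Proof of Proposition~\ref{prop:slow}}

Let $X=Y=[-1,1]$, $f(\xi,x)=(x,\xi)$, and $g(z,\beta,t)=\max\{z+t^2,0\}^{1+\alpha}+\frac12(t-\beta)^2$. The cost is convex and differentiable, hence nearly polyhedral by Proposition~\ref{prop:examples} below. We have $V(x)=\max\{x,0\}^{1+\alpha}+\frac16$, so $V'(0)=0$. The SAA minimizer $t$ at $x=0$ solves $(2+2\alpha)|t|^{2\alpha}t+t=\mean$, and therefore $|t|\ge|\mean|/5$. By (C3), $(V^\nu)'(0)=(1+\alpha)|t|^{2\alpha}$. \qed

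\section{Establishing Near Polyhedrality}\label{sec:class}

We now give ways to verify the hypothesis of Theorem~\ref{thm:slln}, and then prove Theorem~\ref{thm:equiv}.

\subsection{Examples and calculus}

\begin{proposition}[basic examples]\label{prop:examples}
Polyhedral functions, convex functions on $\R$, differentiable convex functions on $\R^n$, and the Euclidean norm are nearly polyhedral.
\end{proposition}
\begin{proof}
The first case is trivial, and in the others we check \eqref{eq:flatseq}. It is immediate for $n=1$. If $h$ is differentiable, pass to a subsequence with $w_j\to w$ and $w_j'\to w'$. Then $\ip{\Delta h(w,w')}{w'-w}=0$, and (C4) gives $\Delta h(w,w')=0$. For the Euclidean norm and $\theta\neq0$, the gradients at $w_j$ and $w_j'$ are unit vectors in a common half-plane bounded by $\R\theta$. Such a vector is a uniformly continuous function of its inner product with $\theta$, with the same modulus for all these half-planes.
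\end{proof}

\begin{proposition}[calculus]\label{prop:calculus}
The following functions are nearly polyhedral.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\min_{t\in Y}\varphi(\cdot,t)$, if $\varphi$ is nearly polyhedral and $Y$ is a polytope.
\item $E\varphi$, if $\varphi(\xi,\cdot)$ is nearly polyhedral for $P$-a.e.~$\xi$ and $\varphi(\cdot,x)$ is integrable for every $x$. In this case, $d_X(E^\nu\varphi,E\varphi)\to0$, $\PP$-a.s., for every bounded $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
Both functions are convex. For (a), apply Theorem~\ref{thm:perm} with $e=p-\varphi$, where $p$ is a piecewise affine approximation, and recall that $\min_{t\in Y}p(\cdot,t)$ is piecewise affine. The convergence in (b) is Theorem~\ref{thm:slln} with $f(\xi,x)=x$ and $Y=\{0\}$; see Remark~\ref{rem:convex}. On each bounded set it exhibits $E\varphi$ as a limit of nearly polyhedral functions.
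\end{proof}

Pointwise maxima do not preserve the class.

\begin{example}[curved kinks]\label{ex:curved}
Let $h(w)=\max\{\|w\|,1\}=1+\dist(w,\ball)$ on $\R^2$, and let $\theta=(1,0)$. Choose $w_j$ in the interior of the disk and $w_j'=w_j+r_j\theta$ outside it, both tending to $(0,1)$. Then $\Delta h(w_j,w_j')\to(0,1)$, so $h$ is not flat. Since $h(w)$ is the largest eigenvalue of
\[
\begin{pmatrix}w_1&w_2&0\\ w_2&-w_1&0\\0&0&1\end{pmatrix},
\]
the largest eigenvalue is not nearly polyhedral on the symmetric $3\times3$ matrices. By Theorem~\ref{thm:nec}, the law \eqref{eq:law} can fail for second-order cone and semidefinite recourse.
\end{example}

\begin{remark}[curved constraints]
The polytope $Y$ cannot be replaced by a disk. Minimize $\Ex[\max\{x+t_2+1,0\}+\frac12(t_1-\bxi)^2]$ over $t\in\ball\subset\R^2$, with $\bxi$ uniform on $[-1,1]$. The cost is nearly polyhedral and $\partial V(0)=[0,1]$. If $\mean\ne0$, the SAA minimizer at $x=0$ has $t_1\ne0$ and hence $t_2>-1$. Then (C3) gives $\partial V^\nu(0)=\{1\}$.
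\end{remark}

\subsection{Proofs}\label{sec:prf-equiv}

\subsubsection{Proof of Theorem~\ref{thm:equiv}: near polyhedrality implies flatness}

The next lemma uses iterated directional derivatives, as in Nesterov's lexicographic differentiation \cite{Nes}. Call a sequence in $\R^n$ \emph{generic} if no affine hyperplane contains infinitely many of its terms.

\begin{lemma}\label{lem:lex}
Let $h$ be nearly polyhedral. Let $w_j\to w$ be a generic sequence of points of differentiability with $\nabla h(w_j)\to u$. If $u'\in\partial h(w)$ and $u'\ne u$, then $\ip{u-u'}{w_j-w}>0$ along a subsequence.
\end{lemma}
\begin{proof}
Passing to subsequences, define $v_i$ recursively as the limit of the normalized projections of $w_j-w$ onto $\{v_1,\ldots,v_{i-1}\}^\perp$. These projections are eventually nonzero by genericity. We obtain an orthonormal basis such that, for large $j$,
\[
w_j-w=\textstyle\sum_{i=1}^n\lambda_{j,i}v_i,\qquad\lambda_{j,i}>0,\qquad\lambda_{j,i+1}/\lambda_{j,i}\to0 .
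\]
Call $a\ne0$ \emph{positive} if the first nonzero number among $\ip{a}{v_1},\ldots,\ip{a}{v_n}$ is positive. Then $\ip{a}{w_j-w}$ is eventually positive if $a$ is positive, and eventually negative otherwise.

For a function $\psi$, define the directional derivatives $\psi^{(0)}=\psi'(w;\cdot)$ and $\psi^{(i)}=(\psi^{(i-1)})'(v_i;\cdot)$. They exist for convex and for piecewise affine $\psi$, depend linearly on $\psi$, and inherit any Lipschitz constant that $\psi$ has near $w$. The function $h^{(i)}$ is the support function of $K_i$, where $K_0=\partial h(w)$ and $K_i$ is the set of maximizers of $\ip{\cdot}{v_i}$ over $K_{i-1}$. Thus $K_n$ is a single point $u^*$, and $u^*-u'$ is positive for every other $u'\in\partial h(w)$. It suffices to prove that $u=u^*$.

Let $p$ be piecewise affine with $h-p$ being $\eps$-Lipschitz near $w$. By genericity, infinitely many $w_j$ lie in the interior of one polyhedron $C$ on which $p$ is affine, say with gradient $b$. Hence $w\in C$ and $\|u-b\|\le\eps$. Let $a_1,\ldots,a_N$ be the inner normals of the facets of $C$ that contain $w$. Each is positive, because $\ip{a_s}{w_j-w}>0$ infinitely often. For $0\le i\le n$, put
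\[
C_i=\{v\mid\ip{a_s}{v}\ge0\text{ for all }s\text{ such that }a_s\perp v_1,\ldots,v_i\}.
\]
Then $C_0$ is the tangent cone of $C$ at $w$. Positivity gives $v_{i+1}\in C_i$, and $C_{i+1}$ is the tangent cone of $C_i$ at $v_{i+1}$. By induction, $p^{(i)}=\ip{b}{\cdot}$ on $C_i$. Since $C_n=\R^n$, we get $(h-p)^{(n)}=\ip{u^*-b}{\cdot}$, and so $\|u^*-b\|\le\eps$. Therefore $\|u-u^*\|\le2\eps$ for every $\eps>0$.
\end{proof}

Suppose that a nearly polyhedral $h$ violates \eqref{eq:flatseq}. Along a subsequence, $w_j\to w$, $w_j'\to w'$, $\nabla h(w_j)\to u$, and $\nabla h(w_j')\to u'$, where $u\ne u'$ and $\ip{u-u'}{\theta}=0$. By (C1), we may translate each pair $(w_j,w_j')$ slightly without changing these limits. We choose the translations successively so that each new point avoids the affine hulls of all sets of at most $n$ earlier points of its sequence. Both sequences are then generic.

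Since $w'-w$ is a multiple of $\theta$, (C4) gives $u'\in\partial h(w)$ and $u\in\partial h(w')$. Applying Lemma~\ref{lem:lex} twice, the second time to the subsequence obtained the first time, we find $j$ with
\[
\ip{u-u'}{w_j-w}>0,\qquad\ip{u'-u}{w_j'-w'}>0 .
\]
Adding gives $\ip{u-u'}{(w_j-w_j')-(w-w')}>0$. The second argument is a multiple of $\theta$, which is a contradiction. \qed

\subsubsection{Proof of Theorem~\ref{thm:equiv}: flatness implies near polyhedrality}

We use induction on $n$, starting from the trivial case $n=0$. Let $h$ be flat, let $B$ be a closed cube, and let $\eps>0$. We approximate $h$ on thin cones and then glue the approximations.

\smallskip\noindent\emph{Step 1: Approximation on a cone.} Fix a point $w$ and a unit vector $\theta$. Use orthonormal coordinates $(\lambda,v)\in\R\times\R^{n-1}$ with origin $w$ and first axis $\theta$. Let $b=h'(w;\theta)$ and
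\[
N=\{(\lambda,v)\mid0<\lambda<\tau,\ \|v\|_\infty<\tau\lambda\}.
\]
At a point of differentiability in $N$, convexity gives
\[
\frac{h(\lambda,v)-h(0,v)}{\lambda}\le\nabla_\lambda h(\lambda,v)\le\frac{h(2\lambda,v)-h(\lambda,v)}{\lambda}.
\]
Each bound is within $O(\tau)$ of its value at $v=0$, and these values tend to $b$ as $\lambda\downarrow0$. Thus $\nabla_\lambda h\to b$ uniformly on $N$ as $\tau\downarrow0$. By flatness, we can fix $\tau$ so small that
\[
|\nabla_\lambda h(\lambda,v)-b|\le\eps,\qquad\|\nabla h(\lambda',v)-\nabla h(\lambda,v)\|\le\eps
\]
for all points of differentiability $(\lambda,v),(\lambda',v)\in N$.

Let $\psi=h(\tau,\cdot)$. For almost every $v$, the function $\psi$ is differentiable at $v$ and $h$ is differentiable at $(\lambda',v)$ for almost every $\lambda'$. Letting $\lambda'\uparrow\tau$ and using (C2), we obtain $\|\nabla_vh(\lambda,v)-\nabla\psi(v)\|\le\eps$ almost everywhere in $N$. By Lemma~\ref{lem:subst}, $\psi$ is flat. The induction hypothesis gives a piecewise affine $q$ such that $\psi-q$ is $\eps$-Lipschitz on $\{\|v\|_\infty\le\tau^2\}$. Since $N$ is convex, $h(\lambda,v)-b\lambda-q(v)$ is $3\eps$-Lipschitz on $N$.

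\smallskip\noindent\emph{Step 2: A finite cover.} For unit vectors $\theta'$ near $\theta$ and small $\lambda>0$, the distance from $w+\lambda\theta'$ to the complement of $N$ is at least a fixed positive multiple of $\lambda$. Use compactness first of the unit sphere, for each $w\in B$, and then of $B$. We obtain a finite set $S\subset B$ of apexes, bounded open convex polyhedra $N_1,\ldots,N_J$, piecewise affine functions $p_1,\ldots,p_J$, and $c>0$ with the following properties. Each $h-p_i$ is $3\eps$-Lipschitz on $\cl N_i$, each point of $S$ lies in some $\cl N_i$, and
\begin{equation}\label{eq:cover}
\bar d(z)\ge c\rho(z)\quad\text{for }z\in B,
\end{equation}
where
\[
\rho=\dist(\cdot,S),\qquad d_i=\dist(\cdot,\R^n\setminus N_i),\qquad\bar d=\max\nolimits_id_i .
\]
Each $d_i$ is $1$-Lipschitz, and it is piecewise affine because $N_i$ is a convex polyhedron.

\smallskip\noindent\emph{Step 3: Correcting the values.} Fix $0<\gamma<\min\{\eps,c\eps\}$. There is a polyhedral function $l$ such that
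\[
0\le h-l\le\gamma\rho\qquad\text{on }\textstyle\bigcup_i\cl N_i .
\]
To construct it, take at each $w\in S$ the supporting affine functions whose slopes form a finite $\gamma/2$-net of $\partial h(w)$. Since $h(z)=h(w)+h'(w;z-w)+o(\|z-w\|)$, their maximum has the required accuracy on an open neighborhood of $S$. On the remaining compact set $\rho$ is bounded away from zero, and finitely many further supporting affine functions suffice.

Define the piecewise affine functions
\[
q_i(z)=p_i(z)+\min\nolimits_{y\in\cl N_i}\big\{l(y)-p_i(y)+4\eps\|z-y\|_1\big\}.
\]
The minimum is $4\sqrt n\,\eps$-Lipschitz in $z$, so $h-q_i$ is $(3+4\sqrt n)\eps$-Lipschitz on $\cl N_i$. For $y,z\in\cl N_i$,
\[
l(y)-p_i(y)\ge(h-p_i)(y)-\gamma\rho(y)\ge(h-p_i)(z)-\gamma\rho(z)-4\eps\|z-y\| .
\]
Together with the choice $y=z$, this gives
\begin{equation}\label{eq:values}
h-\gamma\rho\le q_i\le h\qquad\text{on }\cl N_i .
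\end{equation}

\smallskip\noindent\emph{Step 4: Gluing.} For $z\in B$, let
\[
p(z)=\max\{q_i(z)+\eps d_i(z)\mid i\text{ such that }z\in\cl N_i\}.
\]
By \eqref{eq:cover} and \eqref{eq:values}, the index set is nonempty and
\[
h+(\eps-\gamma/c)\bar d\le p\le h+\eps\bar d\qquad\text{on }B .
\]
Hence $p$ is continuous at the points where $\bar d=0$, all of which belong to the finite set $S$.

Let $\bar d(z)>0$, so that $p(z)>h(z)$. If $z$ is on the boundary of $N_i$, the $i$th term at $z$ is at most $h(z)$, and by continuity it does not attain the maximum near $z$. Near $z$, therefore, $p$ is the maximum of $q_i+\eps d_i$ over the indices with $z\in N_i$. It follows that $h-p$ is $(4+4\sqrt n)\eps$-Lipschitz near $z$.

As $B$ is convex and $h-p$ is continuous on it, $\glip_B(h-p)\le(4+4\sqrt n)\eps$. The function $p$ is continuous on $B$ and affine on finitely many polyhedral pieces. Composing it with the projection onto $B$ extends it to a piecewise affine function on $\R^n$. \qed

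\section{Applications}\label{sec:appl}

By \eqref{eq:subd}, each law below gives uniform Hausdorff convergence of limiting and Clarke subdifferentials when $X$ is open.

\subsection{Shadow prices in stochastic linear programs}

Let $Q(\xi,z)=\min\{\ip{q(\xi)}{u}\mid W(\xi)u=z,\ u\ge0\}$, with measurable data, and perturb the right-hand side of a two-stage program:
\[
V(x)=\min\nolimits_{t\in Y}\ \ip{c}{t}+\Ex\big[Q(\bxi,b(\bxi)+x-A(\bxi)t)\big].
\]
The set $\partial V(x)$ consists of the shadow prices of the second-stage resources.

\begin{corollary}[shadow prices]\label{cor:prices}
Let $Y$ be a polytope and $X$ be bounded. Suppose that $Q(\xi,\cdot)$ is finite for $P$-a.e.~$\xi$ and that the integrand above is integrable for every $(x,t)$. Then
\[
\sup\nolimits_{x\in X}d_H\big(\partial V^\nu(x),\partial V(x)\big)\to0,\qquad\PP\text{-a.s.}
\]
If only $b$ is random and $\Ex[\|b(\bxi)\|^2]<\infty$, then the supremum is $O_\PP(\nu^{-1/2})$.
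\end{corollary}
\begin{proof}
We may assume that $X$ is an open ball about the origin and, after a translation, that $0\in Y$. The integrand is polyhedral in $(x,t)$. Apply Theorem~\ref{thm:slln}, Remark~\ref{rem:convex}, and \eqref{eq:subd}. For the rate, take $b(\bxi)$ as the random variable and apply Theorem~\ref{thm:rate} with $f(b,x)=b+x$.
\end{proof}

Thus every population shadow price is approximated by SAA shadow prices, however degenerate the program. The primal solutions lack this property. If $\bxi$ is uniform on $\{0,1\}$, then $\Ex[|t-\bxi|]$ is minimized on all of $[0,1]$, while for odd $\nu$ its SAA is minimized at a single endpoint.

\subsection{Multistage programs}

Consider a stagewise independent program with stages $j=1,\ldots,J$, polytopes $Y_j\subset\R^{d_j}$, and costs $g_j:\Xi\times\R^{d_{j-1}}\times\R^{d_j}\to\R$. For each $j$, let $\bxi_j^1,\bxi_j^2,\ldots$ be iid copies of $\bxi_j$. The cost-to-go functions and their SAAs are given by $Q_{J+1}=Q_{J+1}^\nu=0$ and
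\begin{align*}
Q_j(x)&=\Ex\big[\min\nolimits_{t\in Y_j}\{g_j(\bxi_j,x,t)+Q_{j+1}(t)\}\big],\\
Q_j^\nu(x)&=\tfrac1\nu\textstyle\sum_{i=1}^\nu\min\nolimits_{t\in Y_j}\{g_j(\bxi_j^i,x,t)+Q_{j+1}^\nu(t)\}.
\end{align*}
For example, $g_j$ may be the finite optimal value of a linear program with random data whose right-hand side is affine in $(x,t)$. Even then, Theorem~\ref{thm:TR} applies directly only at the last stage. At earlier stages the integrand contains $Q_{j+1}$, which need not be definable, and the SAA replaces it by an estimate.

\begin{theorem}[cost-to-go functions]\label{thm:multi}
Suppose that, for each $j$, the function $g_j$ is measurable in $\xi$, the slice $g_j(\bxi_j,\cdot,\cdot)$ is almost surely nearly polyhedral, and $g_j(\bxi_j,x,t)$ is integrable for every $(x,t)$. Then each $Q_j$ is nearly polyhedral and, for every bounded $X\subset\R^{d_{j-1}}$,
\[
d_X(Q_j^\nu,Q_j)\to0,\qquad\PP\text{-a.s.}
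\]
\end{theorem}
\begin{proof}
We argue by backward induction on $j$, and may take $X$ to be a ball. For continuous $e:Y_j\to\R$, let
\[
\varphi_e(\xi,x)=\min\nolimits_{t\in Y_j}\{g_j(\xi,x,t)+Q_{j+1}(t)+e(t)\}.
\]
By Remark~\ref{rem:convex}, $g_j(\xi,\cdot,\cdot)$ has an integrable Lipschitz constant $K(\xi)$ on $X\times Y_j$, and $\varphi_0(\cdot,x)$ is integrable for every $x$. Proposition~\ref{prop:calculus} shows that $Q_j=E\varphi_0$ is nearly polyhedral and that $d_X(E^\nu\varphi_0,Q_j)\to0$, $\PP$-a.s.

It remains to compare $Q_j^\nu$ with $E^\nu\varphi_0$. Put
\[
\omega(\xi,\delta)=\sup\big\{\glip_X(\varphi_e(\xi,\cdot)-\varphi_0(\xi,\cdot))\bigm|e\text{ is }\delta\text{-Lipschitz on }Y_j\big\}.
\]
The value $\varphi_e(\xi,x)$ is continuous in $e$ for the supremum norm. The supremum can therefore be taken over a countable family, and $\omega(\cdot,\delta)$ is measurable. Moreover, $\omega(\xi,\delta)\le2K(\xi)$, and Theorem~\ref{thm:perm} gives $\omega(\xi,\delta)\to0$ as $\delta\downarrow0$ for almost every $\xi$.

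By the induction hypothesis, $e=Q_{j+1}^\nu-Q_{j+1}$ is eventually $\delta$-Lipschitz on $Y_j$. The scalar SLLN yields, $\PP$-a.s.\ for all rational $\delta>0$,
\[
\limsup_{\nu\to\infty}\glip_X(Q_j^\nu-E^\nu\varphi_0)\le\lim_{\nu\to\infty}\tfrac1\nu\textstyle\sum_{i=1}^\nu\omega(\bxi_j^i,\delta)=\Ex[\omega(\bxi_j,\delta)].
\]
The right-hand side tends to zero with $\delta$ by dominated convergence. Finally, $|Q_j^\nu(0)-E^\nu\varphi_0(0)|\le\max_{Y_j}|Q_{j+1}^\nu-Q_{j+1}|\to0$.
\end{proof}

\subsection{Risk measures}

Let $v:\R\to\R$ be convex and Lipschitz, with right derivative $v'$ satisfying $v'(-\infty)<1<v'(\infty)$. For a real-valued loss $f$, the associated optimized certainty equivalent \cite{BT} is
\[
R(x)=\min\nolimits_{t\in\R}\ t+\Ex[v(f(\bxi,x)-t)].
\]
The choice $v(s)=\max\{s,0\}/(1-\alpha)$ gives the superquantile, or CVaR, $R_\alpha$ at level $\alpha\in(0,1)$ \cite{RU}. With $R_0=Ef$, the spectral risk measures with bounded spectrum are the mixtures $\int R_\alpha\,\mu(\mathrm d\alpha)$ over probability measures $\mu$ on $[0,1)$ with $\int(1-\alpha)^{-1}\mu(\mathrm d\alpha)<\infty$.

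\begin{corollary}[risk measures]\label{cor:risk}
Let $X$ be bounded and let $f$ satisfy the hypotheses of Theorem~\ref{thm:TR}(a). Then $d_X(R^\nu,R)\to0$, $\PP$-a.s., and the same holds for spectral risk measures with bounded spectrum. If $f$ also satisfies the hypotheses of Theorem~\ref{thm:TR}(b) with $L$ bounded, then $d_X(R_\alpha^\nu,R_\alpha)=O_\PP(\nu^{-1/2})$ for each $\alpha\in(0,1)$.
\end{corollary}
\begin{proof}
Let $M(\xi)=|f(\xi,0)|+L(\xi)\sup_X\|x\|$, which bounds $|f(\xi,\cdot)|$ on $X$. Choose $r>0$ with
\[
\Ex[v'(M(\bxi)-r)]<1<\Ex[v'(r-M(\bxi))].
\]
Almost surely, the empirical versions of these inequalities hold for large $\nu$. Then, for every $x\in X$, the population and SAA objectives decrease on $t\le-r$ and increase on $t\ge r$. We may thus restrict $t$ to $Y=[-r,r]$. The cost $g(z,t)=t+v(z-t)$ is Lipschitz and, by Proposition~\ref{prop:examples}, nearly polyhedral. Theorems~\ref{thm:slln} and~\ref{thm:rate} give the claims for $R$ and $R_\alpha$.

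For mixtures, Fubini's theorem shows that, almost surely, $d_X(R_\alpha^\nu,R_\alpha)\to0$ for $\mu$-a.e.~$\alpha$. This distance is at most $(1-\alpha)^{-1}$ times the sum of the sample and population means of $|f(\cdot,0)|+L$. Dominated convergence completes the proof.
\end{proof}

We close the section by relating these results to earlier work.

\begin{itemize}
\item For convex problems, pointwise convergence of $V^\nu$ gives graphical convergence of the subdifferentials \cite[Theorem~12.35]{VaAn}, and the inclusion $\partial V^\nu(x)\subset\partial V(x)+\eps\ball$ for fixed $x$ and large $\nu$ \cite[Theorem~24.5]{Roc}. Example \eqref{eq:parabola} shows that the reverse inclusion can fail. The uniform Hausdorff laws of Ruan \cite{Ruan} and of Tian and Royset \cite{TR26} concern expectations, for which convexity alone is already insufficient \cite{TR25}. To our knowledge, no such law was available for value functions of general stochastic linear programs or for multistage cost-to-go functions. See \cite[Chapter~5]{SDR} for the theory of their values and solutions.

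\item The role of polyhedrality has classical precedents. Walkup and Wets \cite{WW} characterize polyhedra by the Lipschitz dependence of their parallel sections. Solutions of linear programs are Lipschitz in the right-hand side, with a constant independent of the objective \cite{CGST,MS}. When $P$ has finite support, the probabilities enter the dual program only through its right-hand side, so these results cover that case of Corollary~\ref{cor:prices}. The sign-pattern argument for Theorem~\ref{thm:rate} is in the same spirit. For general distributions, R\"omisch and Schultz \cite{RS} obtain Hausdorff stability of primal solution sets under a strong convexity condition.

\item Hong and Liu \cite{HL} estimate the gradient of a superquantile at a fixed parameter under regularity conditions on the loss distribution. Le \cite[Corollary~2.1]{Le} proves for spectral risk measures that $\partial R^\nu(x)\subset\partial R(x+\eps\ball)+\eps\ball$ eventually, uniformly on compact sets. That result assumes continuously differentiable losses and needs no definability. For definable losses, Corollary~\ref{cor:risk} removes the enlargement in $x$, supplies the reverse inclusion, and allows nonsmooth models such as ReLU networks.
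\end{itemize}

\section{Concluding Remarks}\label{sec:concl}

For expectations, definability yields a Lipschitzian SLLN whatever the shape of the kinks. Once some variables are minimized out, the shape matters, and the admissible convex costs are exactly the Lipschitz-norm limits of piecewise affine functions. The restriction falls only on the cost $g$. The inner mapping $f$ may have arbitrary definable kinks, because the minimization does not act on its variables.

The two descriptions in Theorem~\ref{thm:equiv} do different work. Approximation by piecewise affine functions gives access to the law for expectations, while flatness gives stability under minimization and produces the counterexample when it fails. Our results are confined to bounded $X$, and the rate $\nu^{-1/2}$ is proved only for a fixed polyhedral cost. We do not know which rates hold for random recourse or for more than two stages.

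\end{document}
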